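\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\dto}{\stackrel{\mathcal{D}}{\rightarrow}}

\title{Minimizers of $U$-processes and Smirnov's four classes:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferger found a necessary and sufficient condition for the distributional
convergence of minimizers of convex $U$-processes and showed that every
non-degenerate limit law lies in one of the four classes of Smirnov. We give a
short proof of this theorem under the same assumptions. After inverting the
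derivative of the mean function, one scaling identity shows that the limit is a
signed power of a normal variable. This yields all four classes at once, without
the convergence of types theorem and without Smirnov's solution of a system of
functional equations. The proof covers every measurable minimizer, and it
describes the four domains of attraction by a single condition.
\end{abstract}

\noindent\textbf{Keywords:} $M$-estimators, convex $U$-processes, quantile
functions, domains of attraction.

\section{Introduction}

Let $X_1,X_2,\ldots$ be i.i.d.\ with law $P$ on a measurable space
$(S,\mathcal{S})$, fix $l\in\mathbb{N}$ and write $\X=(X_1,\ldots,X_l)$. We are
given a function $h:S^l\times\R\to\R$ such that $h(\x,t)$ is measurable and
symmetric in $\x$, convex in $t$, and tends to infinity as $|t|\to\infty$. The
associated \emph{$U$-process} and its mean function, the latter normalized to
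vanish at zero, are
\[
 U_n(t)=\binom{n}{l}^{-1}\sum_{1\le i_1<\cdots<i_l\le n}h(X_{i_1},\ldots,X_{i_l},t),
 \qquad U(t)=\E[h(\X,t)-h(\X,0)].
\]
For $n\ge l$ let $m_n$ be any real random variable that minimizes $U_n$, for
instance the smallest minimizer, and let $H_n$ be its distribution function.

Denote right and left derivatives in $t$ by $D^+$ and $D^-$, and put
$\psi=D^+h$ and $V=D^+U$. Our assumptions on $P$, $h$ and a point $m\in\R$ are
those of Ferger \cite{Ferger}:
\begin{itemize}
\item[(A0)] $\E|D^\pm h(\X,t)|<\infty$ for every $t\in\R$.
\item[(A1)] $D^+U(m)=0=D^-U(m)$.
\item[(A2)] $\E[\psi(\X,m)^2]<\infty$.
\item[(A3)] $\zeta:=\E\big[(\E[\psi(\X,m)\mid X_1])^2\big]>0$.
\item[(A4)] $\E[(\psi(\X,m+t_j)-\psi(\X,m))^2]<\infty$, $j=0,1$, for some
$t_0<0<t_1$.
\end{itemize}
For $s<t$ the quotient $(h(\x,t)-h(\x,s))/(t-s)$ lies between $\psi(\x,s)$ and
$\psi(\x,t)$. So (A0) makes $U$ finite and convex, and dominated convergence
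gives $V(t)=\E[\psi(\X,t)]$. The right derivative of a finite convex function is
increasing (we use this word in the weak sense) and right continuous, and its
left limit is the left derivative \cite[Theorem 24.1]{Rockafellar}. Hence (A1)
says that $V$ is continuous at $m$ with $V(m)=0$.

Put $\sigma^2=l^2\zeta$ and let $Z$ be an $N(0,\sigma^2)$ variable. We regard its
distribution function $\Phi_\sigma$ as a homeomorphism from $[-\infty,\infty]$
onto $[0,1]$. A \emph{sub distribution function} is an increasing, right
continuous map $\R\to[0,1]$, and $C_f$ is the set of continuity points of a
function $f$. For the smallest minimizer the next result is Theorem~1 of
\cite{Ferger}; other minimizers are treated in Section~4 there by an additional
argument.

\begin{theorem}[Ferger]\label{thm1}
Suppose that (A0)--(A4) are satisfied, and let $0<a_n\to0$. Then (1) holds if and
only if (2) does:
\begin{itemize}
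\item[(1)] There is a sub distribution function $H$ with
\[
 H_n(m+a_nx)\to H(x)\qquad\forall\;x\in C_H.
\]
\item[(2)] There is a dense set $D\subseteq\R$ with
\[
 \delta_n(x):=\sqrt n\,V(m+a_nx)\to\delta(x)\in[-\infty,\infty]
 \qquad\forall\;x\in D.
\]
\end{itemize}
In that case, with $\delta$ taken right continuous, $H=\Phi_\sigma\circ\delta$ on
$\R$ and (2) holds with $D=C_H$.

If in addition $H$ is a distribution function other than that of the unit mass at
zero, then it lies in exactly one of the following classes, where $c,d,\alpha>0$,
$c_1,c_2\ge0$ and $c_1+c_2>0$:
\begin{align*}
&\textbf{class 1: } H(x)=\begin{cases}0,&x<0,\\ \Phi_\sigma(cx^\alpha),&x>0,\end{cases}
&&\textbf{class 2: } H(x)=\begin{cases}\Phi_\sigma(-c|x|^\alpha),&x<0,\\ 1,&x>0,\end{cases}\\
&\textbf{class 3: } H(x)=\begin{cases}\Phi_\sigma(-c|x|^\alpha),&x<0,\\ \Phi_\sigma(dx^\alpha),&x>0,\end{cases}
&&\textbf{class 4: } H(x)=\begin{cases}0,&x<-c_1,\\ 1/2,&-c_1<x<c_2,\\ 1,&x>c_2.\end{cases}
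\end{align*}
\end{theorem}

To take $\delta$ right continuous means to replace it by
$x\mapsto\inf\{\delta(y):y\in D,\ y>x\}$, $x\in\R$. Some such convention is
needed at the jumps of $H$: always $\delta_n(0)=0$, while $H(0)=1$ in class~2.

We shall obtain the four classes from one formula: $H$ is the distribution
function of $q(Z)$, where
\begin{equation}\label{power}
 q(u)=\begin{cases}-B|u|^\beta,&u<0,\\ Au^\beta,&u>0,\end{cases}
 \qquad A,B,\beta\ge0,\quad A+B>0.
\end{equation}

Asymptotic normality of convex $M$-estimators was established by Huber
\cite{Huber} for location parameters, by Haberman \cite{Haberman}, Niemiro
\cite{Niemiro} and Hjort and Pollard \cite{Hjort} in general models, and by Bose
\cite{Bose} for $l\ge2$. The four classes are due to Smirnov \cite{Smirnov}, who
found them for sample quantiles; Knight \cite{Knight} derived related limits in
$L_1$-regression. The only earlier proof of Theorem~\ref{thm1} known to us is
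Ferger's. For the classification it uses the convergence of types theorem to
derive the equations $\delta(x)=\sqrt k\,\delta(\alpha_kx)$, $k\in\mathbb{N}$. It
then separates the cases $\alpha_k>1$, $\alpha_k<1$ and $\alpha_k=1$, subdivides
according to where $\delta$ is infinite, and quotes the solutions in the main case
from \cite{Smirnov}. We replace all of this by Lemma~\ref{inverse} and
Proposition~\ref{scaling}, which concern the inverse $q$ of $\delta$. The gain is
that $q$ is always finite, whereas $\delta$ takes infinite values in three of the
four classes.

The devices we combine are classical. Passing to inverse functions and a
continuous parameter is de Haan's method in extreme value theory
\cite[Section 1.1]{HaanFerreira}. For limits of central order statistics as
monotone transforms of a normal variable see Balkema and de Haan
\cite{BalkemaHaan} and Balkema and Pancheva \cite{BalkemaPancheva}. The
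multiplicativity argument in Proposition~\ref{scaling} comes from regular
variation \cite[Section VIII.8]{Feller}. Our proof of the equivalence of (1) and
(2) is a shortened form of Ferger's, combined with Huber's two-sided bound
\eqref{sandwich}. Beyond textbook analysis and probability, we quote only
Hoeffding's variance bound and central limit theorem, both of which are also used
in \cite{Ferger}.

Section~2 contains the whole proof of Theorem~\ref{thm1}. In Section~3 we read
off the domains of attraction from it.

\section{Proof of Theorem \ref{thm1}}

Let $V_n=D^+U_n$, so that $V_n(t)$ is the $U$-statistic with kernel
$\psi(\cdot,t)$. If $m_n\le t$, then $V_n(t)\ge V_n(m_n)\ge0$. If $m_n>t$, then
$V_n(t)\le(U_n(m_n)-U_n(t))/(m_n-t)\le0$. Therefore
\begin{equation}\label{sandwich}
 \{V_n(t)>0\}\subseteq\{m_n\le t\}\subseteq\{V_n(t)\ge0\}\qquad\forall\;t\in\R.
\end{equation}
(For the smallest minimizer the difference quotient is negative. So the second
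inclusion is an equality, which shows that this minimizer is measurable.)

For a symmetric measurable kernel $K$ with $\E[K(\X)^2]<\infty$ put
\[
 G_n(K)=\sqrt n\binom{n}{l}^{-1}\sum_{1\le i_1<\cdots<i_l\le n}
 \big(K(X_{i_1},\ldots,X_{i_l})-\E[K(\X)]\big).
\]
The two results of Hoeffding \cite[Theorems 5.2 and 7.1]{Hoeffding} state that
\begin{equation}\label{hoeffding}
 \E[G_n(K)^2]\le l\,\E[K(\X)^2]
 \qquad\text{and}\qquad
 G_n(K)\dto N\big(0,\,l^2\operatorname{Var}(\E[K(\X)\mid X_1])\big).
\end{equation}

\begin{theorem}\label{thm2}
Under (A0)--(A4), every real sequence $x_n\to m$ satisfies
\[
 H_n(x_n)-\Phi_\sigma\big(\sqrt n\,V(x_n)\big)\to0.
\]
\end{theorem}

\begin{proof}
Put $\Delta_t=\psi(\cdot,t)-\psi(\cdot,m)$. Since $\psi$ increases in $t$, each
kernel $\Delta_t$ has constant sign, so $\E|\Delta_{x_n}(\X)|=|V(x_n)|\to0$ by
(A1). For the same reason
$\Delta_{x_n}^2\le\Delta_{m+t_0}^2+\Delta_{m+t_1}^2$ for large $n$, and this bound
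is integrable by (A4). Dominated convergence, in its version for convergence in
probability, gives $\E[\Delta_{x_n}(\X)^2]\to0$. By \eqref{hoeffding} and
Slutsky's theorem,
\[
 L_n:=\sqrt n\,\big(V(x_n)-V_n(x_n)\big)
 =-G_n(\psi(\cdot,m))-G_n(\Delta_{x_n})\dto N(0,\sigma^2).
\]
Now \eqref{sandwich} yields
\[
 \P\big(L_n<\sqrt n\,V(x_n)\big)\le H_n(x_n)\le\P\big(L_n\le\sqrt n\,V(x_n)\big).
\]
As $\sigma>0$, P\'olya's theorem shows that $\P(L_n\le u)$, and hence also its
left limit $\P(L_n<u)$, tends to $\Phi_\sigma(u)$ uniformly in $u$. This proves
the claim.
\end{proof}

\begin{proof}[Proof of the first part of Theorem \ref{thm1}]
Apply Theorem~\ref{thm2} with $x_n=m+a_nx$. It shows for each $x$ that
$H_n(m+a_nx)$ converges if and only if $\delta_n(x)$ converges in
$[-\infty,\infty]$, and that the limits correspond under $\Phi_\sigma$. Thus (1)
implies (2) with $D=C_H$ and $\delta=\Phi_\sigma^{-1}\circ H$.

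Given (2), define the sub distribution function
$H(x)=\inf\{\Phi_\sigma(\delta(y)):y\in D,\ y>x\}$. The increasing functions
$y\mapsto H_n(m+a_ny)$ converge to $\Phi_\sigma\circ\delta$ on $D$. Comparison
with points of $D$ on either side of $x$ places every limit point of
$H_n(m+a_nx)$ in $[H(x-),H(x)]$, and (1) follows.
\end{proof}

For the second part, let (1) hold with a distribution function $H$ that is not
that of the unit mass at zero. We invert $V(m+\cdot)$ and $\delta$:
\begin{equation}\label{Qq}
 Q(u)=\inf\{t\in\R:V(m+t)\ge u\}\in[-\infty,\infty],\qquad
 q(u)=\inf\{x\in\R:\delta(x)\ge u\}.
\end{equation}
Here $q(u)$ is the quantile of $H$ at level $\Phi_\sigma(u)\in(0,1)$. So
$q:\R\to\R$ is finite, increasing and left continuous, and
\begin{equation}\label{galois}
 q(u)\le x\iff u\le\delta(x).
\end{equation}
In particular, $q(Z)$ has distribution function $H$. For $s>0$ put
$n(s)=\lceil s^{-2}\rceil$ and $a(s)=a_{n(s)}$.

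\begin{lemma}\label{inverse}
For every $u\in C_q$ we have $q_s(u):=Q(su)/a(s)\to q(u)$ as $s\downarrow0$.
\end{lemma}

\begin{proof}
Since $s\sqrt{n(s)}\to1$, statement (2) gives $V(m+a(s)x)/s\to\delta(x)$ for all
$x\in C_H$. Take $x,y\in C_H$ with $x<q(u)<y$. By continuity $q(u')\le y$ for some
$u'>u$, so $\delta(x)<u<\delta(y)$ by \eqref{galois}. For small $s$ it follows
that
\[
 V(m+a(s)x)<su<V(m+a(s)y),
\]
whence $x\le q_s(u)\le y$. As $C_H$ is dense, $x$ and $y$ can be chosen
arbitrarily close to $q(u)$.
\end{proof}

From $V(m)=0$ we get $Q\le0$ on $(-\infty,0)$ and $Q\ge0$ on $(0,\infty)$. By
Lemma~\ref{inverse} and left continuity, $q$ has the same property.

\begin{proposition}\label{scaling}
There is a $\beta\ge0$ such that $q(\lambda u)=\lambda^\beta q(u)$ for all
$\lambda>0$ and $u\in\R$.
\end{proposition}

\begin{proof}
Fix $\lambda>0$. By the definition of $q_s$,
\begin{equation}\label{identity}
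 q_s(\lambda u)=\frac{a(\lambda s)}{a(s)}\,q_{\lambda s}(u).
\end{equation}
For all $u$ outside a countable set, both $u$ and $\lambda u$ lie in $C_q$, and
then $q_s(\lambda u)\to q(\lambda u)$ and $q_{\lambda s}(u)\to q(u)$ as
$s\downarrow0$. One such $u$ has $q(u)\ne0$, because $\P(q(Z)\ne0)>0$ makes the
set $\{q\ne0\}$ uncountable. With this $u$, \eqref{identity} shows that
$a(\lambda s)/a(s)$ has a finite limit $r(\lambda)\ge0$. Letting $s\downarrow0$ in
\eqref{identity} now gives
\begin{equation}\label{fe}
 q(\lambda u)=r(\lambda)\,q(u),
\end{equation}
first outside a countable set and then, by left continuity, for all $u\in\R$.

Choose $v\ne0$ with $q(v)\ne0$. Since $v$ and $q(v)$ have the same sign,
$r(\lambda)=q(\lambda v)/q(v)$ increases in $\lambda$. Moreover $r(1)=1$, and
$r(\lambda\mu)=r(\lambda)r(\mu)$ by \eqref{fe}; in particular $r>0$. Thus
$t\mapsto\log r(e^t)$ is additive and increasing. With $\beta=\log r(e)\ge0$ it
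equals $\beta t$ for rational $t$, and by monotonicity for all $t$. So
$r(\lambda)=\lambda^\beta$.
\end{proof}

\begin{proof}[Proof of the second part of Theorem \ref{thm1}]
Proposition~\ref{scaling} with $u=\pm1$ gives \eqref{power}, where $A=q(1)\ge0$
and $B=-q(-1)\ge0$ are not both zero. It remains to write out
$H(x)=\P(q(Z)\le x)$. If $\beta=0$, then $q(Z)$ equals $-B$ or $A$ with
probability $1/2$ each, which is class~4. If $\beta>0$, then with
$\alpha=1/\beta$,
\[
 H(x)=\Phi_\sigma\big(-(|x|/B)^\alpha\big)\quad\text{for }x<0,\qquad
 H(x)=\Phi_\sigma\big((x/A)^\alpha\big)\quad\text{for }x>0,
\]
where a quotient with denominator zero is read as $\infty$. This is class~1 for
$B=0$, class~2 for $A=0$ and class~3 for $AB>0$. The classes are disjoint, since
the supports of their laws are $[0,\infty)$, $(-\infty,0]$, $\R$ and a two-point
set, respectively.
\end{proof}

\section{Domains of attraction}

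As in \cite{Ferger}, write $(P,h)\in\mathcal{D}(H)$ if statement (1) of
Theorem~\ref{thm1} holds for some positive null sequence $(a_n)$. These domains
are characterized there in terms of $V$, with one theorem for each class. In terms
of the function $Q$ in \eqref{Qq}, one condition suffices. Put
$w(s)=Q(s)-Q(-s)\in(0,\infty]$ for $s>0$. Multiplying $(a_n)$ by a constant, we
may restrict attention to $A+B=1$.

\begin{corollary}
Suppose that (A0)--(A4) are satisfied. Let $q$ be given by \eqref{power} with
$A+B=1$, and let $H$ be the distribution function of $q(Z)$. Then
$(P,h)\in\mathcal{D}(H)$ if and only if, as $s\downarrow0$,
\begin{equation}\label{domain}
 w(s)\to0\qquad\text{and}\qquad\frac{Q(su)}{w(s)}\to q(u)\quad\forall\;u\ne0.
\end{equation}
One can then take $a_n=w(1/\sqrt n)$ for large $n$.
\end{corollary}

\begin{proof}
Necessity: Away from zero, $q$ is continuous and agrees with the function $q$ in
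\eqref{Qq}. So Lemma~\ref{inverse} gives $Q(su)/a(s)\to q(u)$ for all $u\ne0$.
The choices $u=\pm1$ show that $w(s)/a(s)\to1$, and \eqref{domain} follows.

Sufficiency: With $a_n=w(1/\sqrt n)$ we have $Y_n:=Q(Z/\sqrt n)/a_n\to q(Z)$
almost surely. Since $V$ is increasing and right continuous, $Y_n\le x$ is
equivalent to $Z\le\delta_n(x)$. Hence
$\Phi_\sigma(\delta_n(x))=\P(Y_n\le x)\to H(x)$ for all $x\in C_H$, and
Theorem~\ref{thm2} gives (1).
\end{proof}

\end{document}
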